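\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{propo}[theorem]{Proposition}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\cU{{\cal U}}
\def\dist{{\rm dist}}
\def\poly{{\rm poly}}
\def\round{{\rm round}}
\def\hM{\widehat M}
\def\Cover{\textsc{Cover}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Mixtures of Discrete Product Distributions\\ beyond the Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider recovering the parameters of a mixture of $r$ product distributions over $\{1,\ldots,\ell\}^n$ from samples. Recovery is impossible when $r>\ell^{n-1}$, while the known efficient methods stop near $r=\ell^{n/2}$. We close this gap in the exponent for smoothed mixtures. For every fixed $\ell$ and $\eta>0$, polynomial time and polynomially many samples suffice up to $r=\ell^{(1-\eta)n}$. The components are arbitrary apart from a random perturbation of any constant size, and we find all those of inverse polynomial weight. Quasi-polynomial time reaches $r=\ell^{n-O(\sqrt n)}$. The same algorithm decomposes, in polynomial time, smoothed real $\ell\times\cdots\times\ell$ tensors whose rank is the $(1-\eta)$-th power of their number of entries.

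The algorithm guesses a few parameters of one component and uses them to delete that component from a few moments. From those moments it computes a proper subspace that nearly contains all the other components. This subspace is independent of the deleted component, so any normal vector to it isolates that component.
\end{abstract}

\section{Introduction}

A mixture of $r$ product distributions over $\{1,\ldots,\ell\}^n$ is described by weights $w_1,\ldots,w_r\ge0$ that sum to one, and by a probability vector $\pi_q^{(i)}\in\R^\ell$ for each component $q$ and coordinate $i$. To generate a sample, one picks a hidden type $q$ with probability $w_q$ and then draws the coordinates independently, the $i$-th from $\pi_q^{(i)}$. The law of the sample is the tensor
\[
M=\sum_{q=1}^r w_q\;\pi_q^{(1)}\otimes\cdots\otimes\pi_q^{(n)} ,
\]
which has $\ell^n$ entries. We want to recover the $w_q$ and the $\pi_q^{(i)}$, up to relabeling of the types. Two questions arise:
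\begin{itemize}
\item How many components can be identified from $n$ coordinates with polynomially many samples?
\item How many can be identified in polynomial time?
\end{itemize}

Jain and Oh \cite{JO14} gave a polynomial time algorithm for well-conditioned, incoherent mixtures with $n\gtrsim r^{3.5}$. They singled out this requirement as a drawback, and asked for the tight information-theoretic bound on $n$ in terms of $\ell$ and $r$.

For generic parameters, far fewer coordinates suffice. Grouping the coordinates into three blocks gives a three-way tensor. Its decomposition is unique, and can be computed from exact moments, when $r\le\ell^{\lfloor(n-1)/2\rfloor}$ \cite{AMR09,LRA93}. Such methods look for a matrix flattening of $M$ of rank $r$, and no flattening has rank above $\ell^{n/2}$. Uniqueness persists much further: for $\ell=2$ it holds generically up to about $2^n/(n+1)$ components \cite{BCO14}. That result gives neither an efficient algorithm nor a sample bound. The gap between the square root of the number of entries and the number of entries is the basic obstacle in overcomplete tensor decomposition. When $n$ is fixed and $\ell$ grows, there is evidence that polynomial time algorithms cannot cross it \cite{Wei23}.

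We show that over a fixed alphabet they can cross essentially all of it. We work in a smoothed model: an adversary chooses the weights and the components, and each $\pi_q^{(i)}$ is then perturbed independently. The algorithm is not told the unperturbed parameters or the law of the perturbation. For every fixed $\eta>0$ and every fixed perturbation size, it recovers
\[
r=\ell^{(1-\eta)n}
\]
components in polynomial time (Theorem~\ref{thm:finite} and Corollary~\ref{cor:regimes}). No estimator can recover more than $\ell^{n-1}$ (Proposition~\ref{prop:lower}). So for smoothed mixtures the answer to the question of Jain and Oh is $n=(1+o(1))\log_\ell r$, and to leading order it is the same with or without a limit on computation. The method also applies to real tensors with factors of arbitrary sign (Theorem~\ref{thm:tensor}). We know of no earlier polynomial time algorithm that reaches rank $\ell^{(1/2+c)n}$, for any fixed $c>0$, on smoothed or generic $\ell\times\cdots\times\ell$ tensors.

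\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
& Assumption & Components & Time\\ \hline
\cite{JO14} & well-conditioned, incoherent & $O(n^{2/7})$ & polynomial\\
\cite{AMR09,LRA93} & generic, exact moments & $\ell^{\lfloor (n-1)/2\rfloor}$ & polynomial\\
\cite{BCO14}, $\ell=2$ & generic, exact moments & about $2^n/(n+1)$ & uniqueness only\\ \hline
Algorithm~\ref{alg:main} & smoothed & $\ell^{(1-\eta)n}$ & polynomial\\
Algorithm~\ref{alg:main} & smoothed & $\ell^{n-O(\sqrt n)}$ & quasi-polynomial\\ \hline
\end{tabular}
\caption{Parameter recovery over a fixed alphabet. The last two rows use $\poly(r)$ samples.}
\end{table}

Our method does not look for a matrix of rank $r$. It looks for a \emph{filter}: a linear functional on most of the coordinates that nearly vanishes on all components but one. Applying a filter to $M$ displays the surviving component on the remaining coordinates.

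To find a filter for component $p$, we guess the probability $\theta_s$ that it assigns to the first symbol, in each of a constant number of spare coordinates $s$. Reweighting the data by $\mathbf 1[y_s=1]-\theta_s$ removes component $p$ and multiplies every other component by an independent random number. We call the resulting moment vector a \emph{snapshot}. A constant number of snapshots cannot span the other $r-1$ components. Nevertheless, they let us compute a subspace of dimension $r^{1+O(\eta)}$ that contains all of them to high precision. We read this subspace off the Hessians of convex programs. The snapshots do not involve component $p$ on the filtered coordinates, so the subspace is independent of it and misses it. Any normal vector is therefore a filter. Wrong guesses are handled by a test on further spare coordinates.

\section{Related Work}

Density estimation for mixtures of product distributions was studied in \cite{FOS08,CM19}. It is easy when $\ell^n=\poly(r)$, where the whole difficulty is in finding the parameters. The moment methods of \cite{AHK12,JO14,SW15} find parameters under incoherence assumptions. Gordon et al.\ \cite{GJM24} assume instead that the components are separated on $2r-1$ coordinates, and show that the worst-case sample complexity is then exponential in $r$. They also remark that for generic binary mixtures their algorithm needs only $2\lceil\log_2r\rceil+1$ coordinates.

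For tensors of fixed order $n$ and large dimension $\ell$, polynomial time algorithms are known for generic components \cite{LRA93,JLV23,KMW24}, smoothed components \cite{BCMV14,MSS16,ADM18} and random components \cite{MSS16}. All of them need rank at most about $\ell^{n/2}$. Wein \cite{Wei23} proved a matching lower bound against low-degree polynomials. A recent paper \cite{TD26} passes this threshold for symmetric tensors with uniformly random sign components, reaching rank about $\ell^{n/2}s^{n/2-1}$ in time $\ell^{\tilde O(s)}$. It is based on polynomial maximization. Such approaches use the fact that random components are nearly orthogonal, which can fail badly for smoothed components, since the adversary may pack them into tight clusters.

Our subspace computation is a form of joint sparse recovery. Eldar and Rauhut \cite{ER10} showed that random coefficients help in that problem, under conditions on the dictionary. Chandrasekaran, Meka and Stavropoulos \cite{CMS25} treat sparse regression over arbitrary dictionaries by repeatedly improving a preconditioner, assuming a uniformly random support. We need both the dictionary and the support to be arbitrary, and we prove the statement that we use.

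Several ingredients are borrowed. Smoothing by bounded densities follows \cite{BV06,ADM18}, and leave-one-out distances were used for smoothed tensors in \cite{BCMV14}. Our convex function is, up to a quadratic term, dual to the hyperbolic entropy \cite{GHS20}. Bounding a derivative on average by integrating over one random parameter is the device behind Wegner's estimate \cite{Weg81}. Taylor subspaces for a continuous dictionary appear in \cite{ETS11}, and rounding to a randomly shifted grid comes from \cite{SZ99,ILPS22}.

\subsection{Notation}

We write $[k]=\{1,\ldots,k\}$ and ${\bf e}_j$ for the standard basis vectors. Tensors are treated as vectors: $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the sum of the absolute values of the entries, and $\dist$ is Euclidean distance. Let $z_{qi}$ be the first entry of $\pi_q^{(i)}$. For disjoint $A,I\subseteq[n]$, put
\[
v_q^A=\bigotimes_{i\in A}\pi_q^{(i)},\qquad M_A=\sum_qw_qv_q^A,\qquad \mu_A(I)=\sum_qw_q\Big(\prod_{i\in I}z_{qi}\Big)v_q^A .
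\]
Thus $M_A$ is a marginal of $M$, and $\mu_A(I)$ is a slice of $M_{A\cup I}$. For $i\notin A$, the contraction of $M_{A\cup\{i\}}$ with a tensor $g$ on $A$ is $M_{A\cup\{i\}}[g]=\sum_qw_q\ip g{v_q^A}\pi_q^{(i)}$. Hats denote estimates.

Running times count operations on real numbers, with exponentials, rounding and eigendecompositions as exact primitives. All arbitrary choices, such as bases and ties, are made by fixed deterministic rules.

\section{Main results}

Let $0<\rho\le1$. A random vector $\pi\in\R^\ell$ whose entries sum to one is \emph{$\rho$-smooth} if $\ip x\pi$ has density at most $1/\rho$ for every $x\in\R^\ell$ with $\max_jx_j-\min_jx_j=1$. For $\ell=2$ this says only that the first entry has density at most $1/\rho$.

For example, let $U$ be uniform on the probability simplex and let $\pi_0$ be any probability vector. Then $(1-\sigma)\pi_0+\sigma U$ is $(\sigma/\ell)$-smooth. To see this, suppose $x_1-x_2=1$. Given $U_3,\ldots,U_\ell$, the variable $\ip xU$ is uniform on an interval of length $U_1+U_2$, and $\E[1/(U_1+U_2)]=\ell-1$.

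Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$, and define
\[
h=\log_\ell r,\qquad R=\max\big\{(16\ell/\rho)^{2h},\,1/\varepsilon,\,1/\delta\big\},\qquad L=\log_\ell R .
\]
If $\rho\ge\ell^{-O(1)}$ and $\varepsilon,\delta\ge r^{-O(1)}$, then $R=\poly(r)$ and $L=O(h)$. Our hypothesis, with $C_0$ a large absolute constant, is the following.
\begin{quote}
{\bf (H)} We have $C_0\sqrt L/h\le\eta\le1$ and $n\ge(1+\eta)h$. The weights are fixed. The vectors $\pi_q^{(i)}$ with $q\in[r]$ and $i\le(1+\eta)h$ are independent and $\rho$-smooth.
\end{quote}
These vectors may all have different laws, and any further coordinates are arbitrary. Zero weights are allowed, so $r$ need only bound the number of components.

Algorithm~\ref{alg:main} uses the parameters
\[
b=\lfloor(1+\eta/2)h\rfloor,\quad N=\ell^b,\quad K=r^{\eta/24},\quad t=\Big\lceil\frac{62\log R}{\log K}\Big\rceil,\quad \tau=R^{-60},\quad \kappa=R^{-62},
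\]
and the set $\Theta$ of integer multiples of $R^{-68}$ in $[-R,R]$. The subroutine \Cover{} is described in Section~\ref{sec:alg}. Note that $t=O(1/\eta)$ when $R=\poly(r)$, so for fixed $\eta$ there are only polynomially many guesses.

\begin{algorithm}[h]
\caption{Guess, cover and filter}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: estimates $\hM_I$ of the marginals used below, such as the empirical ones.
\STATE Among the coordinates $i\le(1+\eta)h$, fix a set $B$ of size $b+1$, a set $S$ of size $t$, and $73t$ test pairs $\{i,i'\}$, all disjoint. Let $i_0$ be one of the test coordinates.
\STATE Draw $\omega$ uniformly from $[0,\kappa)$. Let $\round$ move each entry down to the grid $\omega+\kappa\mathbb Z$.
\FORALL{$A\subset B$ with $|A|=b$, and all $\theta\in\Theta^S$}
\STATE $Y_s\leftarrow\round\big(\hat\mu_A(\{s\})-\theta_s\hat\mu_A(\emptyset)\big)$ for $s\in S$.
\STATE Let $g$ be a unit vector orthogonal to $\Cover((Y_s)_{s\in S})$, and put $\hat f(I)=\ip g{\hat\mu_A(I)}$.
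\STATE Accept $(A,g)$ if $|\hat f(\emptyset)|\ge R^{-10}$ and $|\hat f(\emptyset)\hat f(\{i,i'\})-\hat f(\{i\})\hat f(\{i'\})|\le R^{-53}$ for every test pair. Its \emph{reading} of a coordinate $i\notin A$ is $\hM_{A\cup\{i\}}[g]/\hat f(\emptyset)$.
\ENDFOR
\STATE Sort the accepted filters by the first entry of their reading of $i_0$, and split them into groups at gaps larger than $R^{-5}$. Keep the groups in which every $A$ occurs.
\STATE Output one component per group. Its $\hat\pi^{(i)}$ is the reading of a member with $i\notin A$. Its weight is $\hat w=\hat f(\emptyset)/\ip g{\bigotimes_{i\in A}\hat\pi^{(i)}}$ for any one member.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Finite sample bound]
\label{thm:finite}
There are absolute constants $C_0,C$ such that, under {\rm(H)}, the following holds with probability at least $1-\delta$. Given $R^C\log n$ samples, Algorithm~\ref{alg:main} outputs exactly one estimate for each $q$ in a set $Q\supseteq\{q:w_q\ge\varepsilon\}$, and nothing else. For all $q\in Q$ and $i\in[n]$,
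\[
\|\hat\pi_q^{(i)}-\pi_q^{(i)}\|_1\le\varepsilon,\qquad|\hat w_q-w_q|\le\varepsilon w_q .
\]
The running time is at most $n\log n\cdot R^{\,C(\ell\eta^{-1}\log(2/\eta)+L/(\eta h))}$.
\end{theorem}

The probability is over the smooth vectors, the samples and $\omega$. Substituting particular parameters gives the following.

\begin{coro}
\label{cor:regimes}
Fix $\ell$ and $a>0$, let $\varepsilon=\delta=r^{-a}$, and let $r$ be large. Up to the factor $n\log n$ in time and $\log n$ in samples, the guarantee of Theorem~\ref{thm:finite} costs:
\begin{itemize}
\item[(a)] $\poly(r)$ time and samples, if $\rho,\eta$ are fixed and $n\ge(1+\eta)\log_\ell r$;
\item[(b)] $r^{O(\sqrt{\log r}\log\log r)}$ time and $\poly(r)$ samples, if $\rho$ is fixed and $n\ge\log_\ell r+C'\sqrt{\log_\ell r}$, where $C'=C'(\rho,a)$;
\item[(c)] $\exp(O(\log^3r))$ time and samples, if $\eta$ is fixed, $n\ge(1+\eta)\log_\ell r$ and $\rho\ge r^{-\eta^2/(3C_0^2)}$.
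\end{itemize}
\end{coro}

Once all components have been located, a local iteration gives any accuracy at the usual rate.

\begin{theorem}[Consistency]
\label{thm:consistency}
Assume {\rm(H)}, and suppose that every nonzero weight is at least $\varepsilon$. For any $\varepsilon'\in(0,1)$, with probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} can be refined to accuracy $\varepsilon'$ using $R^C(\log n)/\varepsilon'^2$ samples and additional time $\poly(n,R,1/\varepsilon')$. Given exact marginals, with the same probability, the refinement converges to the exact parameters.
\end{theorem}

Neither the number of coordinates nor the dependence on $\rho$ can be improved by much.

\begin{propo}[Lower bound]
\label{prop:lower}
Let $3\le n\le2h$ and $\sigma=\ell\rho\le1$. Take equal weights and $\pi_q^{(i)}=(1-\sigma)\mathbf 1/\ell+\sigma U_{qi}$, with the $U_{qi}$ independent and uniform on the simplex. Suppose that an estimator recovers all $\pi_q^{(i)}$, up to relabeling, to within $\rho/(40r)$ in $\|\cdot\|_1$ with probability at least $2/3$. Then $n\ge\log_\ell r+1$, and the estimator uses at least $\frac15\,4^{-h}(\ell\rho)^{-h/10}$ samples.
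\end{propo}

In particular, over a fixed alphabet and with $n\le2h$, polynomially many samples cannot suffice if $\rho\to0$. The constant perturbation size in Corollary~\ref{cor:regimes}(a) is therefore necessary.

\section{Algorithm}
\label{sec:alg}

We now describe \Cover{} and state the guarantee for each step. The proofs are in the appendix.

\Cover{} is given subspaces $J_1,\ldots,J_\Gamma\subseteq\R^N$ of dimension at most $D$. Unknown vectors $y_q$ lie in their union, and the input consists of a few noisy random combinations of the $y_q$. For a finite list $\cU$ of vectors of norm at most one, and a scale $\lambda>0$, define
\[
F_{\cU,\lambda}(x)=\frac{\lambda}{|\cU|}\sum_{u\in\cU}\cosh\ip ux+\frac{\lambda}{2N}\|x\|^2 .
\]
The useful output of the equation $\nabla F(x)=\sum_q\xi_qy_q$ is the Hessian $H$ at its solution. The derivative of $\ip{y_q}x$ with respect to $\xi_q$ is $y_q^TH^{-1}y_q$. Since $\ip{y_q}x$ stays bounded, this derivative is small on average. The trace of $H$ is also small. Together these facts force $y_q$ to lie near the top eigenspace of $H$.

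Put $\Lambda=\ln(3\Gamma D)$ and $d=\lceil180\Lambda^2DK^3r/\rho\rceil$.

\begin{algorithm}[h]
\caption{\Cover}
\label{alg:cover}
\begin{algorithmic}[1]
\STATE Input: $Y_1,\ldots,Y_t\in\R^N$. Set $W_0=\{0\}$.
\FOR{$s=1$ to $t$}
\STATE Let $P$ be the orthogonal projection onto $W_{s-1}^\perp$. Let $\cU$ list an orthonormal basis of each $PJ_j$, padded with zero vectors to length $\Gamma D$.
\FORALL{$\lambda=2^j\tau\sqrt D$ with $0\le j\le\lceil\log_2(Kr/\tau)\rceil$}
\STATE Find $\hat x$ with $\|\nabla F_{\cU,\lambda}(\hat x)-PY_s\|\le\lambda/(2N)$ by gradient descent.
\STATE $V_\lambda\leftarrow$ the span of the top $\min(d,N)$ eigenvectors of $\nabla^2F_{\cU,\lambda}(\hat x)$.
\ENDFOR
\STATE $W_s\leftarrow W_{s-1}+\sum_\lambda V_\lambda$.
\ENDFOR
\STATE Output: $W_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Covering from a few snapshots]
\label{thm:cover}
Let $K\ge2$ and $0<\tau<1$. Let $(y_q)$ be at most $r$ fixed vectors of norm at most one, each lying in some $J_j$. Let the $\xi_{qs}$ be independent with densities at most $1/\rho$, and let $|\xi_{qs}|\le a_{qs}$ for constants $a_{qs}$. Suppose that $Y_s$ is a function of $(\xi_{qs})_q$ with
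\[
\Big\|Y_s-\sum_q\xi_{qs}y_q\Big\|\le\frac{\tau}{2N}.
\]
Call $s$ balanced if $\sum_qa_{qs}\le Kr$. If at least $\log(1/\tau)/\log K$ indices are balanced, then
\[
\E\,\dist(y_q,W_t)\le\tau\qquad\text{for every }q .
\]
On every input, $\dim W_t\le td\,(2+\log_2(Kr/\tau))$, and the running time is polynomial in $\Gamma$, $N$, $t$, $K$, $r$, $1/\tau$ and $\max_s\|Y_s\|$.
\end{theorem}

Product tensors form a continuum, and a net for them at precision $1/\poly(r)$ has superpolynomial size. The next lemma replaces the net by polynomially many small subspaces.

\begin{lemma}
\label{lem:taylor}
Let $c_1,\ldots,c_b\in\R^\ell$ satisfy $\|c_i\|_1\le1$. Let $J_k(c)$ be the span of the tensors obtained from $\bigotimes_ic_i$ by replacing at most $k$ factors with standard basis vectors. Then $\dim J_k(c)\le(eb\ell/k)^k$ for $1\le k\le b$. If $\|x_i-c_i\|_1\le\nu\le1$ for all $i$, then $\bigotimes_ix_i$ is within $2^b\nu^{k+1}$ of $J_k(c)$ in $\|\cdot\|_1$.
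\end{lemma}

Algorithm~\ref{alg:main} runs \Cover{} with the subspaces $J_k(c)$ and $D=\lfloor(eb\ell/k)^k\rfloor$. Here
\[
k=\Big\lfloor\frac{\eta h}{200\log_2(2/\eta)}\Big\rfloor,\qquad\nu=R^{-64/k},
\]
and each $c_i$ ranges over the vectors with $\|c_i\|_1\le1$ whose entries are multiples of $\nu/\ell$.

A filter that is independent of a component does not annihilate it.

\begin{lemma}
\label{lem:smallball}
Let $\pi^{(1)},\ldots,\pi^{(b)}$ be independent and $\rho$-smooth, with $\|\pi^{(i)}\|_1\le\beta_i$. For every fixed unit vector $g\in\R^N$ and every $u>0$,
\[
\prob\Big(\Big|\Big\langle g,\bigotimes_i\pi^{(i)}\Big\rangle\Big|\le u\Big)\le\Big(uN(16/\rho)^b\prod_i\beta_i\Big)^{1/2}.
\]
\end{lemma}

For the application to tensors, we analyze Algorithm~\ref{alg:main} in a larger model. The weights and the entries of the $\pi_q^{(i)}$ may be negative, but each $\pi_q^{(i)}$ still sums to one. We assume that there are constants $\beta_{qi}\ge\|\pi_q^{(i)}\|_1$, unknown to the algorithm, with
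\begin{equation}
\label{eq:beta}
\sum_q|w_q|\prod_{i=1}^n\beta_{qi}\le1,\qquad\sum_q\beta_{qi}\le r^{1+\eta/50}\quad\text{for all }i .
\end{equation}
Then $1\le\beta_{qi}\le R$. A mixture satisfies \eqref{eq:beta} with $\beta_{qi}=1$. We call the input \emph{$\zeta$-accurate} if $\|\hM_I-M_I\|_1\le\zeta$ for every marginal used.

\begin{lemma}
\label{lem:read}
Assume \eqref{eq:beta} and a $\zeta$-accurate input. Let $\|g\|\le1$ and $\hat f=\ip g{\hM_A}\ne0$, and suppose that $\sum_{q\ne p}|w_q\ip g{v_q^A}|\le\chi$. Then for $i\notin A$,
\[
\big\|\hM_{A\cup\{i\}}[g]/\hat f-\pi_p^{(i)}\big\|_1\le2R(\chi+\zeta)/|\hat f| .
\]
Suppose also that $\hat v=\bigotimes_{i\in A}\hat\pi^{(i)}$ with $\|\hat\pi^{(i)}-\pi_p^{(i)}\|_1\le\gamma\le1/b$, and that $X=\chi+\zeta+2b\gamma\le|\hat f|/2$. Then $|\hat f/\ip g{\hat v}-w_p|\le2|w_p|X/|\hat f|$.
\end{lemma}

\begin{theorem}
\label{thm:general}
Assume {\rm(H)} and \eqref{eq:beta}. With probability at least $1-5R^{-2}$, the following holds for all $R^{-140}$-accurate inputs simultaneously. The output of Algorithm~\ref{alg:main} is indexed by a set $Q\subseteq[r]$ that contains every $q$ with $|w_q|\ge1/R$ and no $q$ with $w_q=0$. For $q\in Q$ and $i\in[n]$,
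\[
\|\hat\pi_q^{(i)}-\pi_q^{(i)}\|_1\le R^{-25},\qquad|\hat w_q-w_q|\le R^{-13}|w_q| .
\]
The running time is as in Theorem~\ref{thm:finite}.
\end{theorem}

\section{Applications in Tensor Decomposition and Crowdsourcing}

Theorem~\ref{thm:general} covers tensors that do not come from distributions. The model below includes arbitrary bounded factors whose entries are perturbed by a small amount of uniform noise.

\begin{theorem}[Smoothed tensor decomposition]
\label{thm:tensor}
Fix $\ell\ge2$, $\eta\in(0,1)$, $\sigma>0$ and $a>0$. Let $r\le\ell^{(1-\eta)n}$ and
\[
T=\sum_{q=1}^ru_q^{(1)}\otimes\cdots\otimes u_q^{(n)},\qquad u_q^{(i)}\in[-1,1]^\ell,
\]
where all entries of the $u_q^{(i)}$ are independent with densities at most $1/\sigma$. There are a constant $C'$ and an algorithm running in time $\poly(\ell^n)$ with the following property. With probability $1-e^{-\Omega(n)}$, given any tensor within $\ell^{-C'n}$ of $T$ entrywise, it recovers every rank-one term to within $\ell^{-an}$ entrywise.
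\end{theorem}

In crowdsourcing, the coordinates are workers and the hidden type is the true class of a task \cite{DS79}. Suppose that there are $r$ classes and each worker answers one yes/no question. It takes $\log_2r$ bits merely to name a class. By Corollary~\ref{cor:regimes}(a), $(1+\eta)\log_2r$ smoothed workers already suffice to learn all response probabilities in polynomial time, with no labeled tasks. The estimates also classify nearly as well as the true parameters.

\begin{coro}[Clustering bound]
\label{cor:cluster}
On the event of Theorem~\ref{thm:finite}, suppose that $(n+1)\varepsilon\le1$. Replace negative estimates by zero, and assign each new sample to its most probable estimated component. The error probability exceeds the Bayes error by at most $(r+2n+2)\varepsilon$.
\end{coro}

\section{Conclusion}

Over a fixed alphabet, smoothed mixtures of product distributions can be identified in polynomial time from $(1+\eta)\log_\ell r$ coordinates, and cannot be identified at all from $\log_\ell r$. No rank, incoherence or separation condition is assumed, and components of tiny weight do not disturb the recovery of the others.

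The result has limits. It concerns smoothed instances, so it does not subsume guarantees under deterministic conditions such as that of \cite{JO14}. The constants are very large, and the algorithm is not practical as stated. The sample exponent is an absolute constant, but the time exponent grows linearly with $\ell$. The lower bound of \cite{Wei23} suggests that some such growth is unavoidable. It remains open whether the slack $O(\sqrt{\log r})$ in Corollary~\ref{cor:regimes}(b) can be reduced to the $O(\log\log r)$ suggested by counting parameters.

\begin{thebibliography}{BCMV14}
\small
\bibitem[ADM+18]{ADM18} N.~Anari, C.~Daskalakis, W.~Maass, C.~Papadimitriou, A.~Saberi, and S.~Vempala, \emph{Smoothed analysis of discrete tensor decomposition and assemblies of neurons}, NeurIPS, 2018.
\bibitem[AHK12]{AHK12} A.~Anandkumar, D.~Hsu, and S.~Kakade, \emph{A method of moments for mixture models and hidden Markov models}, COLT, 2012.
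\bibitem[AMR09]{AMR09} E.~Allman, C.~Matias, and J.~Rhodes, \emph{Identifiability of parameters in latent structure models with many observed variables}, Ann. Statist. 37 (2009).
\bibitem[BCMV14]{BCMV14} A.~Bhaskara, M.~Charikar, A.~Moitra, and A.~Vijayaraghavan, \emph{Smoothed analysis of tensor decompositions}, STOC, 2014.
\bibitem[BCO14]{BCO14} C.~Bocci, L.~Chiantini, and G.~Ottaviani, \emph{Refined methods for the identifiability of tensors}, Ann. Mat. Pura Appl. 193 (2014).
\bibitem[BV06]{BV06} R.~Beier and B.~V\"ocking, \emph{Typical properties of winners and losers in discrete optimization}, SIAM J. Comput. 35 (2006).
\bibitem[CM19]{CM19} S.~Chen and A.~Moitra, \emph{Beyond the low-degree algorithm: mixtures of subcubes and their applications}, STOC, 2019.
\bibitem[CMS25]{CMS25} G.~Chandrasekaran, R.~Meka, and K.~Stavropoulos, \emph{Sparse linear regression is easy on random supports}, arXiv:2511.06211.
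\bibitem[DS79]{DS79} A.~Dawid and A.~Skene, \emph{Maximum likelihood estimation of observer error-rates using the EM algorithm}, Applied Statistics 28 (1979).
\bibitem[ER10]{ER10} Y.~Eldar and H.~Rauhut, \emph{Average case analysis of multichannel sparse recovery using convex relaxation}, IEEE Trans. Inform. Theory 56 (2010).
\bibitem[ETS11]{ETS11} C.~Ekanadham, D.~Tranchina, and E.~Simoncelli, \emph{Recovery of sparse translation-invariant signals with continuous basis pursuit}, IEEE Trans. Signal Process. 59 (2011).
\bibitem[FOS08]{FOS08} J.~Feldman, R.~O'Donnell, and R.~Servedio, \emph{Learning mixtures of product distributions over discrete domains}, SIAM J. Comput. 37 (2008).
\bibitem[GHS20]{GHS20} U.~Ghai, E.~Hazan, and Y.~Singer, \emph{Exponentiated gradient meets gradient descent}, ALT, 2020.
\bibitem[GJM+24]{GJM24} S.~Gordon, E.~Jahn, B.~Mazaheri, Y.~Rabani, and L.~Schulman, \emph{Identification of mixtures of discrete product distributions in near-optimal sample and time complexity}, COLT, 2024.
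\bibitem[ILPS22]{ILPS22} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell, \emph{Reproducibility in learning}, STOC, 2022.
\bibitem[JLV23]{JLV23} N.~Johnston, B.~Lovitz, and A.~Vijayaraghavan, \emph{Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond}, FOCS, 2023.
\bibitem[JO14]{JO14} P.~Jain and S.~Oh, \emph{Learning mixtures of discrete product distributions using spectral decompositions}, COLT, 2014; arXiv:1311.2972.
\bibitem[KMW24]{KMW24} P.~Kothari, A.~Moitra, and A.~Wein, \emph{Overcomplete tensor decomposition via Koszul--Young flattenings}, arXiv:2411.14344.
\bibitem[LRA93]{LRA93} S.~Leurgans, R.~Ross, and R.~Abel, \emph{A decomposition for three-way arrays}, SIAM J. Matrix Anal. Appl. 14 (1993).
\bibitem[MSS16]{MSS16} T.~Ma, J.~Shi, and D.~Steurer, \emph{Polynomial-time tensor decompositions with sum-of-squares}, FOCS, 2016.
\bibitem[SW15]{SW15} T.~Schramm and B.~Weitz, \emph{Symmetric tensor completion from multilinear entries and learning product mixtures over the hypercube}, arXiv:1506.03137.
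\bibitem[SZ99]{SZ99} M.~Saks and S.~Zhou, \emph{${\rm BP_HSPACE}(S)\subseteq{\rm DSPACE}(S^{3/2})$}, J. Comput. System Sci. 58 (1999).
\bibitem[TD26]{TD26} \emph{Tensor decomposition beyond the spectral threshold}, arXiv:2612.07768.
\bibitem[Weg81]{Weg81} F.~Wegner, \emph{Bounds on the density of states in disordered systems}, Z. Phys. B 44 (1981).
\bibitem[Wei23]{Wei23} A.~Wein, \emph{Average-case complexity of tensor decomposition for low-degree polynomials}, STOC, 2023.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:cover}}

We first analyze one round at one scale. For $y$ in the span of $\cU$, let $\|y\|_\cU$ be the minimum of $\sum_u|c_u|$ over all representations $y=\sum_uc_uu$. Then $|\ip yx|\le\|y\|_\cU\max_u|\ip ux|$ for all $x$.

\begin{lemma}
\label{lem:round}
Let $\Lambda=\ln(3|\cU|)$ and $F=F_{\cU,\lambda}$. Let the $\xi_q\in[-a_q,a_q]$ be independent with densities at most $1/\rho$. Let $T=\sum_q\xi_qy_q$, where $\sum_qa_q\|y_q\|_\cU\le\lambda$. Let $\hat x$ be any random vector with $\|\nabla F(\hat x)-T\|\le\lambda/N$, and let $V$ be spanned by the top $\min(d,N)$ eigenvectors of $\nabla^2F(\hat x)$. Then for every $q$,
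\[
\E\,\dist(y_q,V)^2\le\frac{45\Lambda^2\lambda\,\|y_q\|_\cU}{\rho d}.
\]
\end{lemma}

\begin{proof}
The function $F$ is smooth and $(\lambda/N)$-strongly convex. Hence $\nabla F(x)=T$ has a unique solution $x=x(T)$. It is smooth in $T$, with Jacobian $H^{-1}$, where
\[
H=\nabla^2F(x)=\frac\lambda{|\cU|}\sum_u\cosh\ip ux\,uu^T+\frac\lambda NI .
\]

\emph{The solution and the trace are bounded.} Take any $\xi\in\prod_q[-a_q,a_q]$, so that $\|T\|_\cU\le\lambda$. Put $m=\max_u|\ip ux|$. Pairing $\nabla F(x)=T$ with $x$ gives
\begin{equation}
\label{eq:pair}
\frac\lambda{|\cU|}\sum_u\ip ux\sinh\ip ux\le\ip Tx\le\lambda m .
\end{equation}
Every term on the left is nonnegative. So $m\sinh m\le|\cU|m$, and therefore $m\le\Lambda$. Since $\cosh z\le1+z\sinh z$, inequality \eqref{eq:pair} also gives ${\rm tr}\,H\le2\lambda+\lambda\Lambda\le3\lambda\Lambda$.

\emph{The inverse Hessian is small on average.} Fix all coefficients except $\xi_q$, and let $\phi(\xi_q)=\ip{y_q}{x(T)}$. On $[-a_q,a_q]$ we have $|\phi|\le\Lambda\|y_q\|_\cU$ and $\phi'=y_q^TH^{-1}y_q\ge0$. The density bound gives $\E\phi'\le(\phi(a_q)-\phi(-a_q))/\rho$. Averaging over the other coefficients,
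\[
\E\,y_q^TH^{-1}y_q\le2\Lambda\|y_q\|_\cU/\rho .
\]

\emph{Passing to $\hat x$.} Strong convexity gives $\|\hat x-x\|\le1$. Since $\cosh(z+z')\le e^{|z'|}\cosh z$, the matrix $\widehat H=\nabla^2F(\hat x)$ satisfies $e^{-1}H\preceq\widehat H\preceq eH$. Its eigenvalues on $V^\perp$ are at most ${\rm tr}\,\widehat H/d$. Hence
\[
\dist(y_q,V)^2\le\frac{{\rm tr}\,\widehat H}d\;y_q^T\widehat H^{-1}y_q\le\frac{3e^2\lambda\Lambda}d\;y_q^TH^{-1}y_q .
\]
Take expectations and use $6e^2<45$.
\end{proof}

Now let $d_{qs}=\dist(y_q,W_s)$ and $E_s=\max_q\E\,d_{qs}$. The subspaces increase, so $E_s\le E_{s-1}\le1$.

Let $s$ be balanced, and condition on the coefficients of the earlier rounds. This fixes $P$ and $\cU$, and leaves the law of $(\xi_{qs})_q$ unchanged. The vector $Py_q$ lies in some $PJ_j$, so $\|Py_q\|_\cU\le\sqrt D\,d_{q,s-1}$. Put $X=\sum_qa_{qs}d_{q,s-1}\le Kr$. Among the scales tried, the least $\lambda\ge\sqrt DX$ satisfies $\tau\le\lambda\le2\sqrt D(X+\tau)$. At this scale, Lemma~\ref{lem:round} applies to the vectors $Py_q$. As $y_q-Py_q\in W_{s-1}$, we have $d_{qs}\le\dist(Py_q,V_\lambda)$. The choice of $d$ now gives
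\[
\E[d_{qs}^2\mid\text{earlier rounds}]\le\frac{90\Lambda^2D}{\rho d}(X+\tau)\,d_{q,s-1}\le\frac{(X+\tau)\,d_{q,s-1}}{2rK^3}.
\]
By the inequalities of Jensen and Cauchy--Schwarz, and since $\E X\le KrE_{s-1}$,
\[
E_s\le\Big(\frac{(KrE_{s-1}+\tau)E_{s-1}}{2rK^3}\Big)^{1/2}.
\]
This is at most $E_{s-1}/K$ if $E_{s-1}\ge\tau$. So $E_s\le\max(\tau,E_{s-1}/K)$ in every balanced round, and $E_t\le\tau$.

The dimension bound follows by counting rounds and scales. For the running time, consider minimizing $F(x)-\ip Yx$ starting from $x=0$. On the initial sublevel set, $\|x\|\le2N\|Y\|/\lambda$, and so $\|\nabla^2F(x)\|\le F(x)+\lambda\le2\lambda+2N\|Y\|^2/\lambda$. Within distance one of this set, the Hessian is larger by at most a factor $e$. By strong convexity and $\lambda\ge\tau$, gradient descent needs $\poly(N,\|Y\|,1/\tau)$ steps. \qed

\subsection{Proofs of Lemmas~\ref{lem:taylor}, \ref{lem:smallball} and \ref{lem:read}}

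\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
There are $\sum_{j\le k}\binom bj\ell^j\le(eb\ell/k)^k$ spanning tensors. Expand $\bigotimes_i(c_i+(x_i-c_i))$ into $2^b$ terms. Those with at most $k$ differences lie in $J_k(c)$. Each of the others has $1$-norm at most $\nu^{k+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smallball}]
Consider one factor $\pi$, with bound $\beta\ge1$, and let $\|x\|_\infty=1$. If $\max_jx_j-\min_jx_j\le1/(2\beta)$, then $|\ip x\pi|\ge1/2$, because $\pi$ sums to one. Otherwise $\ip x\pi$ has density at most $2\beta/\rho$. In both cases $\prob(|\ip x\pi|\le u)\le4\beta u/\rho$ for all $u>0$. Integrating and rescaling, for every $x\ne0$,
\[
\E|\ip x\pi|^{-1/2}\le(16\beta/\rho)^{1/2}\|x\|_\infty^{-1/2}.
\]
Let $g'$ be the contraction of a tensor $g$ with $\pi$ in one mode. Then $\|g'\|_\infty\ge|\ip x\pi|$, where $x$ is the fiber through a largest entry of $g$. Contracting one mode at a time gives
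\[
\E\Big|\Big\langle g,\bigotimes_i\pi^{(i)}\Big\rangle\Big|^{-1/2}\le\|g\|_\infty^{-1/2}\prod_i(16\beta_i/\rho)^{1/2}.
\]
Use $\|g\|_\infty\ge1/N$ and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:read}]
Put $\alpha_q=w_q\ip g{v_q^A}$. Since $\|g\|_\infty\le1$, the vector $\hM_{A\cup\{i\}}[g]$ is within $\zeta$ of $\sum_q\alpha_q\pi_q^{(i)}$ in $\|\cdot\|_1$, and $\hat f$ is within $\zeta$ of $\sum_q\alpha_q$. So $\hM_{A\cup\{i\}}[g]-\hat f\pi_p^{(i)}$ is within $(1+R)\zeta$ of $\sum_{q\ne p}\alpha_q(\pi_q^{(i)}-\pi_p^{(i)})$, whose $1$-norm is at most $2R\chi$. This proves the first claim.

By \eqref{eq:beta}, $\|w_p(\hat v-v_p^A)\|_1\le(1+\gamma)^b-1\le2b\gamma$. Hence $|\hat f-w_p\ip g{\hat v}|\le X$ and $|w_p\ip g{\hat v}|\ge|\hat f|/2$. Dividing the first inequality by the second proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

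We first check the parameters.

\begin{lemma}
\label{lem:param}
Under {\rm(H)}, with $C_0$ large enough:
\begin{itemize}
\item[(i)] $b+1+147t\le(1+\eta)h$ and $K\ge\max(4,2r^{\eta/50})$.
\item[(ii)] Each of $6r^2/\rho$, $4h^2N$, $2^{b+1}$ and $N(16/\rho)^b$ is at most $R$.
\item[(iii)] $D\le r^{\eta/8}$ and $\Gamma\le R^{O(\ell\eta^{-1}\log(2/\eta))}$. Every $\bigotimes_{i\le b}x_i$ with $\|x_i\|_1\le1$ is within $R^{-63}/2$ of one of the subspaces.
\item[(iv)] \Cover{} always returns a proper subspace of $\R^N$, and $rb\ell<N$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $2h\le L\le(\eta h/C_0)^2$. So $\eta^2h\ge2C_0^2$, and in particular $\eta h$ is large. Also $t\le1+1488L/(\eta h)\le1+1488\eta h/C_0^2$. These facts give (i). Part (ii) follows from $R\ge r^2(16/\rho)^{2h}$ and $b\le2h$.

For (iii), put $x=\log_2(2/\eta)\ge1$. Then $x/\eta\le2/\eta^2\le h/C_0^2$. So $k\ge1$, which gives $k\ge\eta h/(400x)$ and $b/k\le800x/\eta\le400\cdot4^x$. Therefore
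\[
\log_\ell D\le k\,(1+\log_2(eb/k))\le14kx\le\eta h/8 .
\]
Moreover $\Gamma\le(3\ell/\nu)^{\ell b}\le R^{\ell(1+64b/k)}$. Rounding the entries of $x_i$ toward zero gives an admissible $c_i$ with $\|x_i-c_i\|_1\le\nu$. Lemma~\ref{lem:taylor} bounds the error by $2^bR^{-64}\le R^{-63}/2$.

For (iv), we have $t\le L$, there are $O(\ell L)$ scales, $\Lambda=O(\ell^2L^2)$, and $DK^3\le r^{\eta/4}$. By Theorem~\ref{thm:cover}, both $\dim W_t$ and $rb\ell$ are at most $C_1\ell^5L^6r^{1+\eta/4}/\rho$ for an absolute constant $C_1\ge1$. Since $N\ge r^{1+\eta/2}/\ell$, it suffices to show that $\log_\ell(C_1\ell^6L^6/\rho)<\eta h/4$. Now $\log_\ell(1/\rho)\le L/(2h)\le\eta h/C_0^2$. The remaining terms are at most $\log_2C_1+6+12\log_2(\eta h)$. For large $C_0$ the sum is below $\eta h/4$.
\end{proof}

By (i) and (iv), the algorithm is well defined. It makes $(b+1)|\Theta|^t\le R^{70t+1}$ calls to \Cover, on inputs of norm $O(R)$, and $t=O(L/(\eta h))$. With (iii), this gives the running time. We prove correctness in four steps. Write $\zeta=R^{-140}$ and
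\[
T_{A,s}(\theta)=\mu_A(\{s\})-\theta\mu_A(\emptyset)=\sum_qw_q(z_{qs}-\theta)v_q^A .
\]
By \eqref{eq:beta}, every $\mu_A(I)$ has $1$-norm at most one.

\medskip\noindent{\bf Step 1: rounding removes the input error and the guessing error.}
We define two kinds of ideal filters.
\begin{itemize}
\item For $\theta\in\Theta^S$, let $g_{A,\theta}$ be the normal vector computed from the inputs $\round(T_{A,s}(\theta_s))$.
\item For $p\in[r]$, let $g_{A,p}$ be the normal vector computed from the inputs $\round(T_{A,s}(z_{ps}))$.
\end{itemize}
Neither depends on the estimates $\hM_I$.

A fixed number is within $u$ of the grid $\omega+\kappa\mathbb Z$ with probability at most $2u/\kappa$. The vectors $T_{A,s}(\theta)$ with $\theta\in\Theta$ have at most $R^{71}$ entries in total. Except with probability $4R^{-6}$, all of these are farther than $2R\zeta$ from the grid. The vectors $T_{A,s}(z_{ps})$ have at most $R^2$ entries in total. Except with probability $2R^{-4}$, all of these are farther than $R^{-68}$ from the grid.

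Using a $\zeta$-accurate input changes each entry of $T_{A,s}(\theta)$ by at most $2R\zeta$. Replacing $z_{ps}$ by the nearest point of $\Theta$ changes each entry by at most $R^{-68}$. So, except with probability $R^{-2}$, the algorithm computes exactly the filters $g_{A,\theta}$, and every $g_{A,p}$ is among them.

\medskip\noindent{\bf Step 2: every heavy component is isolated.}
Fix $A$, and fix $p$ with $|w_p|\ge1/R$. By \eqref{eq:beta}, $\prod_i\beta_{pi}\le R$. Put $g=g_{A,p}$ and $\alpha_q=w_q\ip g{v_q^A}$. The vector $g$ is computed from
\[
T_{A,s}(z_{ps})=\sum_{q\ne p}\xi_{qs}\,w_qv_q^A,\qquad\xi_{qs}=z_{qs}-z_{ps}.
\]
These sums do not involve $v_p^A$, so $g$ is independent of $v_p^A$. Lemma~\ref{lem:smallball} with $u=R^{-8}$ shows that, except with probability $R^{-3}$,
\begin{equation}
\label{eq:signal}
|\alpha_p|\ge R^{-9}.
\end{equation}

Next condition on $\omega$, on all parameters of the coordinates in $A$, and on $(z_{ps})_{s\in S}$. The $\xi_{qs}$ with $q\ne p$ are then independent with densities at most $1/\rho$, and they are bounded by $a_{qs}=\beta_{qs}+\beta_{ps}\le2R$. By \eqref{eq:beta} and Lemma~\ref{lem:param}(i), the index $s$ is balanced whenever $\beta_{ps}\le K/2$. As $\prod_s\beta_{ps}\le R$ and $K/2\ge\sqrt K$, at most $2\log R/\log K$ indices fail this. So at least $\log(1/\tau)/\log K$ indices are balanced.

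Apply Lemma~\ref{lem:param}(iii) to the factors $\pi_q^{(i)}/\beta_{qi}$, and let $y_q$ be the orthogonal projection of $w_qv_q^A$ onto the resulting subspace. By \eqref{eq:beta}, $\|y_q\|\le1$ and $\sum_q\|w_qv_q^A-y_q\|\le R^{-63}/2$. Hence
\[
\Big\|\round(T_{A,s}(z_{ps}))-\sum_{q\ne p}\xi_{qs}y_q\Big\|\le\kappa\sqrt N+R^{-62}\le\frac\tau{2N}.
\]
Thus Theorem~\ref{thm:cover} applies. Since $g$ is a unit vector orthogonal to the output, $\E\sum_{q\ne p}|\alpha_q|\le r\tau+R^{-63}\le R^{-59}$. So, except with probability $R^{-3}$,
\begin{equation}
\label{eq:leak}
\sum_{q\ne p}|\alpha_q|\le R^{-56}.
\end{equation}
There are at most $R$ pairs $(A,p)$. Hence \eqref{eq:signal} and \eqref{eq:leak} hold for all of them, except with probability $2R^{-2}$.

For any unit filter $g$, write $f(I)=\ip g{\mu_A(I)}$. The exact test statistic is
\begin{equation}
\label{eq:det}
\Delta_{ii'}=f(\emptyset)f(\{i,i'\})-f(\{i\})f(\{i'\})=\sum_{q<q'}\alpha_q\alpha_{q'}(z_{qi}-z_{q'i})(z_{qi'}-z_{q'i'}).
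\end{equation}
Since $|f(I)|\le1$, the computed statistic is within $6\zeta$ of it. Under \eqref{eq:signal} and \eqref{eq:leak}, and using $\sum_q|\alpha_q|\le1$, we get $|\Delta_{ii'}|\le4R^{-54}$ and $|\hat f(\emptyset)|\ge R^{-10}$. So $(A,g_{A,p})$ is accepted.

\medskip\noindent{\bf Step 3: every accepted filter isolates a component.}
Fix $(A,\theta)$, and put $\alpha_q=w_q\ip{g_{A,\theta}}{v_q^A}$. These numbers are independent of the parameters of the test coordinates. Condition on them, and let $|\alpha_p|\ge|\alpha_{p'}|$ be the two largest absolute values. Suppose that $|\alpha_p\alpha_{p'}|\ge R^{-49}$.

The statistic \eqref{eq:det} is affine in $z_{pi}$, with slope
\[
G=\alpha_p\sum_q\alpha_q(z_{pi'}-z_{qi'}).
\]
In turn, $G$ is affine in $z_{p'i'}$ with slope $-\alpha_p\alpha_{p'}$. So $\prob(|G|\le R^{-51})\le2/(\rho R^2)$. Given $|G|>R^{-51}$, the probability that $|\Delta_{ii'}|\le2R^{-53}$ is at most $4/(\rho R^2)$. Altogether, $\prob(|\Delta_{ii'}|\le2R^{-53})\le1/R$.

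The $73t$ test pairs are independent, and there are at most $R^{70t+1}$ filters. So, except with probability $R^{-2}$, every filter with $|\alpha_p\alpha_{p'}|\ge R^{-49}$ has a test pair with $|\Delta_{ii'}|>2R^{-53}$. Such a filter is rejected on every $\zeta$-accurate input.

An accepted filter has $|\alpha_p|\ge(R^{-10}-\zeta)/r\ge R^{-11}$. Therefore $|\alpha_{p'}|\le R^{-38}$, and $\sum_{q\ne p}|\alpha_q|\le R^{-37}$. Call $p$ the \emph{owner} of the filter, and note that $w_p\ne0$. By Lemma~\ref{lem:read}, every reading is within $4R^{-26}\le R^{-25}$ of the owner's vector.

\medskip\noindent{\bf Step 4: assembling the components.}
Except with probability $r^2R^{-4}/\rho\le R^{-3}$, the numbers $z_{qi_0}$ differ pairwise by more than $R^{-4}$. The groups formed by the algorithm are then exactly the sets of accepted filters with a common owner. By Step 2, each $p$ with $|w_p|\ge1/R$ owns a filter for every $A$, so its group is kept. Every coordinate lies outside some $A$, so each kept group supplies all the $\hat\pi^{(i)}$.

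Finally, apply Lemma~\ref{lem:read} with $\gamma=R^{-25}$, so that $X\le R^{-24}$. The relative error in the weight is at most $2R^{-14}\le R^{-13}$. The failure probabilities of the four steps add up to at most $5R^{-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:finite} and Theorem~\ref{thm:consistency}}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The algorithm uses $O(nb)$ marginals, each with at most $\ell^{b+2}\le R$ entries. By Hoeffding's inequality, $O(R^2\zeta^{-2}\log(nR))$ samples make the input $\zeta$-accurate, except with probability $R^{-2}$. Take $\zeta=R^{-140}$, and apply Theorem~\ref{thm:general} with $\beta_{qi}=1$. The total failure probability is at most $6R^{-2}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Discard the components of weight zero, and suppose that the input is $\zeta$-accurate with $\zeta\le R^{-140}$. Theorem~\ref{thm:general} gives estimates of all components with error at most $R^{-25}$.

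Fix $A$ and $p$, and drop the superscript $A$. For a product tensor $v$ with given factors, let $v[i,j]$ be the result of replacing the $i$-th factor by ${\bf e}_j$. Since $rb\ell<N$, there is a unit vector $g^*$ orthogonal to all $v_q[i,j]$ with $q\ne p$, and hence to those $v_q$. It can be chosen independently of $v_p$. By Lemma~\ref{lem:smallball}, except with probability $R^{-2}$, we have $|\ip{g^*}{v_p}|\ge R^{-8}$ for all $(A,p)$. The rest of the argument is deterministic.

Suppose that the current estimates have error at most $\gamma$, where $0<\gamma\le R^{-25}$. Let $\hat v_q$ be their products over $A$. By solving a linear system, find the $g$ that maximizes $\ip g{\hat v_p}$ subject to
\[
\Phi(g):=\|g\|^2+\gamma^{-4}\sum_{q\ne p}\ip g{\hat v_q}^2+\gamma^{-2}\sum_{q\ne p}\sum_{i,j}\ip g{\hat v_q[i,j]}^2\le1 .
\]
The first-order expansion of $\hat v_q$ around $v_q$ has a remainder of $1$-norm at most $2^{b+1}\gamma^2\le R\gamma^2$. The same holds for the expansion of $v_q$ around $\hat v_q$. Also $\|\hat v_q-v_q\|_1$ and $\|\hat v_q[i,j]-v_q[i,j]\|_1$ are at most $2b\gamma\le R\gamma$.

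It follows that $\Phi(g^*)\le1+(r+N)R^2\le R^4/4$ and $|\ip{g^*}{\hat v_p}|\ge R^{-8}/2$. So the maximizer has $\ip g{\hat v_p}\ge R^{-10}$. Expanding $v_q$ around $\hat v_q$ and using $\Phi(g)\le1$ gives
\[
|\ip g{v_q}|\le(1+b+R)\gamma^2\le2R\gamma^2\qquad(q\ne p).
\]
Since $w_p\ge1/R$, Lemma~\ref{lem:read} applies with $\chi=2R\gamma^2$ and $|\hat f|\ge R^{-12}$.

Doing this for all $(A,p)$ produces new estimates with error at most $R^{15}(\gamma^2+\zeta)\le\gamma/4+R^{15}\zeta$. If $\zeta=0$, the errors tend to zero. Otherwise, after $O(\log(1/\zeta))$ rounds they are at most $2R^{15}\zeta$. The second part of Lemma~\ref{lem:read} then gives weights with relative error at most $R^{30}\zeta$, or tending to zero if $\zeta=0$. Take $\zeta=\min(R^{-140},R^{-30}\varepsilon')$, and use the sample bound from the previous proof. The failure probability is at most $7R^{-2}\le\delta$.
\end{proof}

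\subsection{Proof of Proposition~\ref{prop:lower}}

Let $v_q=\bigotimes_{i\ge2}\pi_q^{(i)}$. We first choose $a\in\R^r$, as a function of coordinates $2,\ldots,n$ only, with $\|a\|_\infty=1$ and $\|\sum_qa_qv_q\|_1\le r\Delta$.

If $n<h+1$, the $v_q$ are linearly dependent, and we can take $\Delta=0$. Otherwise apply Lemma~\ref{lem:taylor} with $c_i=(1-\sigma)\mathbf1/\ell$, $\nu=\sigma$ and $k=\lfloor h/10\rfloor$. Every $v_q$ is within $\Delta=4^h\sigma^{h/10}$ of one subspace of dimension at most $(20e\ell)^{h/10}\le\ell^{0.7h}<r$. A linear relation among the approximations gives $a$.

Let $\Pi$ denote the parameters, and put $s=\rho/(10r)$. Obtain $\Pi'$ by adding $sa_q({\bf e}_1-{\bf e}_2)$ to each $\pi_q^{(1)}$. When $\Pi'$ is a valid parameter, the two mixtures are within $\Delta$ in total variation. Given the other coordinates, the shift changes the law of each $\pi_q^{(1)}$ by at most $(\ell-1)s/\sigma\le1/(10r)$ in total variation. So the laws of $\Pi$ and $\Pi'$ are within $1/10$.

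Run the estimator on $m$ samples from $\Pi$. Its output is accurate for $\Pi$ with probability at least $2/3$. By the two bounds above, it is accurate for $\Pi'$ with probability at least $2/3-1/10-m\Delta$.

Some $\pi_q^{(1)}$ moved by $2s$, while the accuracy is $s/4$. So an output that is accurate for both must use two different relabelings. Then two distinct components are within $s/2$ of each other on both coordinates $2$ and $3$. This has probability at most $\binom r2(s/\rho)^2\le1/200$. Hence $m\Delta\ge\frac43-\frac1{10}-1-\frac1{200}>\frac15$, which proves both claims. \qed

\subsection{Proof of Theorem~\ref{thm:tensor}}

Add terms of weight zero, with uniformly random factors, so that $r=\lfloor\ell^{(1-\eta)n}\rfloor$. Then $(1+\eta)h\le n=O(h)$. In every mode apply the invertible linear map
\[
u\ \mapsto\ \Big(u_2,\ldots,u_\ell,\ u_1-\sum_{j\ge2}u_j\Big)=:u_1\pi .
\]
The entries of $\pi$ sum to one, and $\|\pi\|_1\le\beta:=2\ell/|u_1|$. Divide the tensor by $r(2\ell)^n$. Writing $s_{qi}$ for the first entry of $u_q^{(i)}$, the original terms now have weights $w_q=\prod_is_{qi}/(r(2\ell)^n)$. So the first condition in \eqref{eq:beta} holds.

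Condition on all the $s_{qi}$. This fixes the weights and the $\beta_{qi}$, and the vectors $\pi_q^{(i)}$ remain independent. We have $\ip x\pi=x_\ell+\sum_{j<\ell}(x_j-x_\ell)u_{j+1}/u_1$. If $\max_jx_j-\min_jx_j=1$, some $u_{j+1}$ has a coefficient of absolute value at least $1/2$. Hence the vectors are $(\sigma/2)$-smooth.

It remains to check two events for the $s_{qi}$. First, except with probability $2n/(\sigma r)$, all $|s_{qi}|\ge r^{-2}$. Also $\E[|s_{qi}|^{-1}\mathbf1(|s_{qi}|\ge r^{-2})]\le4(\ln r)/\sigma$. By Markov's inequality, the second condition in \eqref{eq:beta} fails with probability $O(nr^{-\eta/50}\ln r)=e^{-\Omega(n)}$.

Second, $\E|s_{qi}|^{-1/2}\le4/\sigma$. So, except with probability $1/r$, we have $\prod_i|s_{qi}|\ge r^{-4}(\sigma/4)^{2n}$ for every $q$. Every original term then has $|w_q|\ge r^{-O(1)}$.

Apply Theorem~\ref{thm:general} with $\varepsilon=\delta=r^{-a'}$ for a large constant $a'$. Then $R=\poly(r)$, and (H) holds for large $n$. The marginals are sums of entries of the transformed tensor, so they are $R^{-140}$-accurate if $C'$ is large. By \eqref{eq:beta}, each transformed rank-one term is recovered to within $(1+\varepsilon)^{n+1}-1=O(n\varepsilon)$ in $\|\cdot\|_1$. Undoing the transformation multiplies this error by $\ell^{O(n)}$, which the choice of $a'$ absorbs. \qed

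\subsection{Proof of Corollary~\ref{cor:cluster}}

Let $P_q=w_qv_q^{[n]}$. Let $\widehat P_q$ be its estimate for $q\in Q$, and zero for $q\notin Q$. Replacing negative entries by zero does not increase any error. So
\[
\sum_q\|\widehat P_q-P_q\|_1\le r\varepsilon+(1+\varepsilon)^{n+1}-1\le(r+2n+2)\varepsilon .
\]
Suppose that at a point $y$ the Bayes rule chooses $q$ and our rule chooses $q'\ne q$. Then $\widehat P_{q'}(y)\ge\widehat P_q(y)$, and so
\[
P_q(y)-P_{q'}(y)\le|P_q(y)-\widehat P_q(y)|+|\widehat P_{q'}(y)-P_{q'}(y)| .
\]
Summing over $y$ proves the bound. \qed

\end{document}
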